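\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Compact Routing with Stretch $2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider labeled routing in weighted undirected graphs when each of the $n$ vertices has a table of size $\tilde O(n^{1/k})$. Thorup and Zwick achieved stretch $4k-5$ in 2001, and stretch $2k-1$ if source and target may first perform a free handshake. Without a handshake, the best stretch for large $k$ has been about $3.68k$, or about $2.64k$ if only the average table must be small. We achieve stretch $2k$ for every fixed $k$, with every table small. The table size is optimal for this stretch up to logarithmic factors, unconditionally for $k=2,3,5$ and for all $k$ under the girth conjecture of Erd\H{o}s. For $k=3$ and $k=4$ we also achieve stretch exactly $2k-1$. Our main scheme uses a rule resembling one in proportionally fair clustering: grow a ball around each vertex, counting only the points that no center has yet captured.
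\end{abstract}

\section{Introduction}
A router in a large network cannot afford a table entry for every destination. Compact routing asks how much longer routes must become when tables shrink~\cite{PU}. With $\tilde O(n^{1/k})$ memory per vertex, distances can be \emph{estimated} within a factor of $2k-1$~\cite{TZoracle}. Messages can be \emph{routed} within that factor if source and target first exchange information at no charge, but without this handshake Thorup and Zwick~\cite{TZ} obtain only $4k-5$. Whether routing can match distance estimation has been open since then, even in the leading constant~\cite{Chechik, RT, KR}.

We show that it can, up to an additive $1$ in the stretch. The idea has a parallel in the work of Chen, Fain, Lyu, and Munagala on proportionally fair clustering~\cite{CFLM}. Their Greedy Capture algorithm, which we use as a subroutine for even $k$, grows a ball around every candidate center and acts once the ball holds a quota of points. Points already captured by a center do not count toward the quota. Thus every location either has few poorly served points nearby, or has enough of them to form a coalition. In routing both outcomes are useful. A few points fit in one table, and a coalition can pool its tables.

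To see why it matters who joins the coalition, let each table have about $m$ entries, and suppose $u$ must reach a target $v$ at distance $\Delta$. The classic scheme uses layers of landmarks, each $m$ times sparser than the last. If $u$ does not know the landmark of $v$ in one layer, it tries the next, whose landmark is at most $2\Delta$ farther from $v$. Now let $u$ consult a team of $m$ nearby helpers. Together they have $m^2$ entries, so half as many layers suffice. With arbitrary helpers nothing is gained: a helper may be $2\Delta$ closer to the next layer than $v$ is, and each failure then costs $4\Delta$. But suppose $u$ recruits only vertices that are as far from the next layer as $v$ is. Then a failure costs $2\Delta$ again, and the stretch is halved. If too few such vertices lie within distance $\Delta$ of $u$, then $u$ can store them all, and $v$ is one of them.

\subsection{Preliminaries and Definition of Stretch}
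Let $G$ be a connected undirected graph on a set $V$ of $n$ vertices, with positive integer edge lengths at most $W$ and shortest path distance $d$. For $X\subseteq V$, write $D_v(X)=\min_{x\in X}d(v,x)$, with $D_v(\emptyset)=\infty$. The edges at each vertex are numbered by \emph{ports} $1,2,\dots$ in an order that we do not control. A \emph{word} has $O(\log (nW))$ bits.

\begin{definition}
A \textbf{routing scheme} assigns a table and a label to each vertex. A message for $v$ starts with the label of $v$ as its header. Using only its own table and the header, the vertex holding the message either accepts it, or rewrites the header and chooses a port. The scheme has \textbf{stretch} $\alpha$ if every message from $u$ to $v$ arrives after traveling a total length of at most $\alpha\cdot d(u,v)$.
\end{definition}

All travel is charged, including trips that only gather information. Throughout, $k\ge2$ is a fixed integer, $n$ is large in terms of $k$, and $m=\lceil n^{1/k}\rceil$. The notation $O_k$ hides factors depending on $k$, which are at most $k^{O(k)}$ here, and $\tilde O$ also hides logarithmic factors.

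We use the fairness notion of~\cite{CFLM}, with the coalition size as a separate parameter.

\begin{definition}
A set $X\subseteq V$ is \textbf{$\rho$-proportional with quota $q$} if for every $y\in V$, fewer than $q$ vertices $v$ satisfy $\rho\cdot d(v,y)<D_v(X)$.
\end{definition}

\subsection{Results and Outline}
In Section~\ref{sec:landmarks} we recall why stretch below $2k+1$ requires tables of $\Omega(n^{1/k})$ bits on dense graphs of high girth. We then construct the landmark sets that we need.

In Section~\ref{sec:main} we prove our main result, Theorem~\ref{thm:main}: stretch $2k$ is achievable with tables of $O_k(n^{1/k}\log^2 n)$ words. Under the girth conjecture, this determines the best stretch for tables of size $\tilde O(n^{1/k})$ to within an additive $1$.

In Section~\ref{sec:small} we remove the additive $1$ for $k=3$ and $k=4$. We do not remove it for $k\geq5$. The following table compares our stretch with the best bounds known to us for worst-case tables of size $\tilde O(n^{1/k})$.

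\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $k=3$ & $k=4$ & $k=5$ & large $k$\\ \hline\hline
Earlier work~\cite{RT, Chechik} & $5+\epsilon$ & $9+\epsilon$ & $13+\epsilon$ & $\approx 3.68k$\\ \hline
This paper & $5$ & $7$ & $10$ & $2k$\\ \hline
\end{tabular}
\end{center}

\subsection{Related Work}
\textbf{Compact Routing.} The bound $4k-5$ of~\cite{TZ} is optimal for $k=2$. Chechik~\cite{Chechik} first lowered its leading constant, and Roditty and Tov~\cite{RT} obtained $4k-7+\epsilon$. Kadria and Roditty~\cite{KR} obtained about $2.64k$ with a bound on the average table size, and $2k-1$ for the weaker measure of roundtrip stretch.

Our schemes are closest to~\cite{RT}. Like that work, we store nearly shortest routes as short lists of waypoints, and we spread a directory over nearby vertices by the coloring method of Abraham et al.~\cite{AGMNT}. Landmarks, bunches, and cluster trees are from~\cite{TZoracle, TZ}. Our construction of waypoints adapts the analysis of Thorup--Zwick emulators as hopsets~\cite{HP, EN}. What is new is the choice of helpers and the rule for consulting them.

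\textbf{Proportional Clustering.} Greedy Capture was introduced in~\cite{CFLM}, where it is shown to be $(1+\sqrt2)$-proportional. Jiang, Munagala, and Wang~\cite{JMW} showed that the factor can be made $1$ if the quota grows by a constant factor. We note that the same condition had appeared in routing: the landmarks with bounded clusters in~\cite{TZ} are $1$-proportional, with a logarithmic loss in the quota.

\section{Table Size and Proportional Landmarks}
\label{sec:landmarks}
We first record the lower bound that our scheme will meet. The girth conjecture of Erd\H{o}s asserts that there are $n$-vertex graphs with $\Omega(n^{1+1/k})$ edges and no cycle of length at most $2k+1$. It is known for $k=1,2,3,5$ (see~\cite{TZoracle}). Its consequence for routing is standard~\cite{TZ, Zin}, and we include a proof for our model.

\begin{claim}
\label{claim:lower}
If the girth conjecture holds for $k$, then stretch less than $2k+1$ on unweighted graphs with at most $n$ vertices requires a table or a label of $\Omega_k(n^{1/k})$ bits.
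\end{claim}
\begin{proof}
Pass to a connected subgraph with $N$ vertices and minimum degree $\mu=\Omega(n^{1/k})$, where we may assume $\mu\geq 12k$. By the girth, a message from $u$ to a neighbor $v$ must use the port of $u$ that leads to $v$ within $2k$ steps.

Fix tables and labels of at most $B$ bits each. Number the ports uniformly at random, revealing where a port leads only when it is used. In each round, choose a vertex $u$ with at most $\mu/2$ revealed ports and a neighbor $v$ whose port at $u$ is hidden, and simulate $2k$ steps of a message from $u$ to $v$. The required port is used with conditional probability at most $2k/(\mu/2-2k)\le1/2$. At least $N\mu/(4k)$ rounds can be played, so these tables and labels work for at most a $2^{-N\mu/(4k)}$ fraction of the numberings. There are at most $2^{2N(B+1)}$ choices of tables and labels, so $B+1\ge \mu/(8k)$.
\end{proof}

\subsection{Computing Landmarks}
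Algorithm~\ref{alg:greedy} is the algorithm of~\cite{CFLM}, stated for a quota $q\le n$. We need its guarantee for $\rho$ close to $1$.

\begin{algorithm}[h]
\caption{Greedy Capture with quota $q$~\cite{CFLM}}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE Start with $X=\emptyset$, and raise $\delta$ continuously from $0$ until every vertex is captured.
\STATE At all times, each $x\in X$ captures every vertex within distance $\delta$ of it.
\STATE Whenever some $y$ has at least $q$ uncaptured vertices within distance $\delta$, add one such $y$ to $X$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:greedy}
Algorithm~\ref{alg:greedy} opens at most $n/q$ centers. For every $\rho>1$, its output is $\rho$-proportional with quota $Lq$, where $L=\lceil\log_\rho\frac{\rho+1}{\rho-1}\rceil$.
\end{lemma}
\begin{proof}
Each center captures at least $q$ new vertices when it opens, so $|X|\le n/q$. If $x$ opens at time $t_x$, then $v$ is captured at time $r(v)=\min_{x\in X}\max\{t_x,d(v,x)\}$. Hence $D_v(X)\le r(v)$ and $|r(v)-r(y)|\le d(v,y)$. By Line 3, for every $y$ and $\delta$, fewer than $q$ vertices $v$ satisfy
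\begin{equation}
\label{eq:uncaptured}
d(v,y)\le\delta<r(v).
\end{equation}
Fix $y$, and put $\delta_j=\rho^j r(y)/(\rho+1)$. If $\rho\cdot d(v,y)<D_v(X)$, then $|r(v)-r(y)|\le d(v,y)<r(v)/\rho$, and so
\[
\delta_0=\frac{r(y)}{\rho+1}<\frac{r(v)}{\rho}<\frac{r(y)}{\rho-1}\le\delta_L.
\]
Choose $1\le j\le L$ with $\delta_{j-1}<r(v)/\rho\le\delta_j$. Then $v$ satisfies~\eqref{eq:uncaptured} with $\delta=\delta_j$. Thus there are fewer than $Lq$ such vertices.
\end{proof}

For $\rho=1+\sqrt2$ we have $L=1$, which recovers the guarantee of~\cite{CFLM}. Sparser layers of landmarks come from the usual sampling argument.

\begin{lemma}
\label{lem:thin}
Let $a,s$ be positive integers and let $A\subseteq V$ have $1\le|A|\le as$. There is a nonempty $A'\subseteq A$ with $|A'|\le a$ such that for every $w\in V$, at most $\lceil 2s\ln n\rceil$ vertices $p\in A$ satisfy $d(w,p)<D_w(A')$.
\end{lemma}
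\begin{proof}
Draw $a$ uniform samples from $A$, and let $z=\lceil2s\ln n\rceil$. If $|A|\le z$, any outcome works. Otherwise the samples miss the $z$ members of $A$ nearest to $w$ with probability at most $e^{-az/|A|}\le n^{-2}$. Take a union bound over $w$.
\end{proof}

\section{Routing with Stretch $2k$}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every fixed $k\ge2$, every weighted undirected graph has a routing scheme with stretch $2k$ in which every table has $O_k(n^{1/k}\log^2n)$ words, and every label and header has $O_k(\log n)$ words.
\end{theorem}

Combining this with Claim~\ref{claim:lower} gives the following.

\begin{corollary}
Suppose $k\in\{2,3,5\}$, or more generally that the girth conjecture holds for $k$. For polynomially bounded edge lengths and polylogarithmic labels, the optimal table size for any stretch in $[2k,2k+1)$ is $n^{1/k}$ up to polylogarithmic factors.
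\end{corollary}

We begin by separating the choice of a route from the task of following it. We use the following result of~\cite{FG, TZ}: on a tree with at most $n$ vertices and arbitrary port numbers at most $n$, one can route along tree paths with tables and labels of $O(\log^2n)$ bits.

Given a family of subtrees of $G$, let each vertex store its table for each tree that contains it. A \emph{leg} is either a single edge or a path in one of the trees. It is described in $O(\log n)$ words, by a port or by the name of the tree and the tree label of the endpoint. An \emph{itinerary} is a walk given as a sequence of legs. A message that carries an itinerary in its header can follow it with no further information.

\begin{lemma} (Proved in Section~\ref{sec:itin})
\label{lem:itin}
Let $\rho>1$ and $\lambda=\max\{3,\lceil 6k/(\rho-1)\rceil\}$. There is a family of at most $n$ subtrees of $G$, with each vertex in $O(km\log n)$ of them, such that for all $x,y\in V$ there is an itinerary from $x$ to $y$ with at most $(3\lambda)^k$ legs and length at most $\rho\cdot d(x,y)$.
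\end{lemma}

For the proof of Theorem~\ref{thm:main}, write $k-1=2t+\kappa$ with $\kappa\in\{0,1\}$, and set
\[
\rho=1+\frac1{16k^3},\qquad \sigma=\rho^{t+1},\qquad \beta=\frac12-\frac1{16k}.
\]
Every itinerary that we store is the one given by Lemma~\ref{lem:itin} for this $\rho$, and occupies $O_k(\log n)$ words.

\subsection{Tables and Labels}
\textbf{Landmarks.} If $\kappa=0$, let $A_0=V$. If $\kappa=1$, let $A_0$ be the output of Greedy Capture with quota $m$. In both cases $|A_0|\le m^{2t+1}$, and the set
\[
S(u)=\{v:\ \rho\cdot d(u,v)<D_v(A_0)\}
\]
has size $O_k(m)$ for every $u$: it is empty if $\kappa=0$, and Lemma~\ref{lem:greedy} applies if $\kappa=1$. Using Lemma~\ref{lem:thin} with $s=m^2$, choose nonempty sets $A_0\supseteq A_1\supseteq\dots\supseteq A_t$ with $|A_i|\le m^{2(t-i)+1}$ such that for $0\le i<t$, every \emph{bunch}
\[
P_i(w)=\{p\in A_i:\ d(w,p)<D_w(A_{i+1})\}
\]
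has size at most $\lceil2m^2\ln n\rceil$. In particular, $|A_t|\le m$.

\textbf{Teams.} Let $\ell=\lceil5m\ln n\rceil$. For $0\le i<t$ and $\tau>0$, let
\[
N_i(\tau)=\{w:\ D_w(A_{i+1})\ge\tau\}
\]
be the vertices left uncaptured by open balls of radius $\tau$ around $A_{i+1}$. Grow a ball around $u$ until it holds $\ell$ of these vertices, and call them the \emph{team} $K_i(u,\tau)$. That is, $K_i(u,\tau)$ consists of the $\ell$ members of $N_i(\tau)$ nearest to $u$, or of all its members if there are fewer. The \emph{radius} of a nonempty team is the largest distance from $u$ to a member.

We form this team only for $\tau\in T_i(u)$, where $T_i(u)$ is the set of integer powers of $\rho$ in the interval $[D_u(A_{i+1})/4,\ 2D_u(A_{i+1})]$. Each vertex therefore has $O_k(1)$ teams.

\textbf{Colors.} Fix $\chi:V\to\{1,\dots,m\}$ such that every team of size $\ell$ contains every color, and every bunch $P_i(w)$ has $O(m\log n)$ members of color $\chi(w)$. A uniformly random coloring has both properties with high probability. Indeed, there are at most $n^2$ teams, and a team of size $\ell$ misses a given color with probability at most $n^{-5}$. The number of members of $P_i(w)\setminus\{w\}$ with color $\chi(w)$ is binomial with mean at most $3m\ln n$, so the second property follows from a Chernoff bound.

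\textbf{Tables.} Besides its name and its tree tables, each vertex $u$ stores:
\begin{itemize}
\item an itinerary to each member of $A_t\cup S(u)$;
\item each of its teams with its radius, and for each member, its color and itineraries to and from it;
\item for each $i<t$, an itinerary to each $p\in P_i(u)$ with $\chi(p)=\chi(u)$.
\end{itemize}
This is $O_k(m\log n)$ items of $O_k(\log n)$ words each.

\textbf{Labels.} For $0\le i\le t$, let $p_i$ be a member of $A_i$ nearest to $v$, and let $y_i=d(v,p_i)$. The label of $v$ consists of its name and, for each $i$, the values $p_i$, $\chi(p_i)$, $y_i$ and an itinerary from $p_i$ to $v$.

\subsection{The Routing Algorithm}
Let $u\ne v$ be the source and target, and let $\Delta=d(u,v)$. If $v$ belongs to $S(u)$ or to a team of $u$, the message follows the stored itinerary, with stretch at most $\rho$. Assume from now on that this is not the case.

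The source does not know $\Delta$, but it can compute a lower bound. For $0\le i<t$, let $\tau_i$ be the largest integer power of $\rho$ not exceeding $y_{i+1}$, or $0$ if $y_{i+1}=0$. Thus $\tau_i\le y_{i+1}\le\rho\tau_i$. Call level $i$ \emph{available} if $\tau_i\in T_i(u)$. Let $b_i$ be the radius of $K_i(u,\tau_i)$ if $i$ is available, and $\tau_i/2$ otherwise. Put
\[
b=\max\{y_0/\rho,\ b_0,\dots,b_{t-1}\}.
\]

\begin{lemma}
\label{lem:b}
We have $b\le\Delta$ and $y_0\le\kappa\rho b$. If level $i$ is available, then $K_i(u,\tau_i)$ contains every color.
\end{lemma}
\begin{proof}
Since $v\notin S(u)$, we have $y_0/\rho\le\Delta$. The bound $y_0\le\kappa\rho b$ holds because $y_0=0$ when $\kappa=0$.

Suppose $i$ is available. The target $v$ lies in $N_i(\tau_i)$ but was not recruited. So the team has $\ell$ members, all within distance $\Delta$ of $u$, and it contains every color.

Suppose $i$ is unavailable and $\tau_i>0$. We use $\Delta\ge|y_{i+1}-D_u(A_{i+1})|$. If $\tau_i>2D_u(A_{i+1})$, this gives $\Delta>\tau_i/2$. If $\tau_i<D_u(A_{i+1})/4$, it gives $\Delta>(4-\rho)\tau_i$. In all cases $b_i\le\Delta$.
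\end{proof}

To \emph{query} an available level $i$, the message travels from $u$ to a member $w_i\in K_i(u,\tau_i)$ of color $\chi(p_i)$, asks whether $p_i\in P_i(w_i)$, and returns to $u$. Because the colors agree, $w_i$ can answer, and if the answer is yes it holds an itinerary to $p_i$. A query to an unavailable level is answered no, without travel. Every query costs at most $2\rho b$. The next lemma is the reason for recruiting only uncaptured vertices.

\begin{lemma}
\label{lem:no}
If a query to level $i$ is answered no, then $\tau_i-y_i\le b+\Delta$.
\end{lemma}
\begin{proof}
If $i$ is unavailable, then $\tau_i\le2b\le b+\Delta$. Otherwise $w_i\in N_i(\tau_i)$ and $p_i\notin P_i(w_i)$, so
\[
\tau_i\le D_{w_i}(A_{i+1})\le d(w_i,p_i)\le d(w_i,u)+d(u,v)+d(v,p_i)\le b+\Delta+y_i. \qedhere
\]
\end{proof}

We cannot afford to query every level. Algorithm~\ref{alg:route} always queries the level with the widest gap $\tau_i-y_i$, so that a single negative answer bounds all the gaps at once.

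\begin{algorithm}[h]
\caption{Widest Gap Routing}
\label{alg:route}
\begin{algorithmic}[1]
\STATE $j\gets t$
\WHILE{$y_j>\sigma(\kappa+2j+\beta)b$}
\STATE Query a level $i\in\{0,\dots,j-1\}$ that maximizes $\tau_i-y_i$.
\STATE If the answer is yes, set $j\gets i$. Otherwise, leave the loop.
\ENDWHILE
\STATE If $j=t$, travel $u\to p_t\to v$. Otherwise, travel $u\to w_j\to p_j\to v$.
\end{algorithmic}
\end{algorithm}

The loop condition fails at $j=0$ by Lemma~\ref{lem:b}, so the algorithm is well defined. Every decision is made at $u$. The header carries the label of $v$, the index $j$, the state of the current query, and a constant number of itineraries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the stretch remains to be bounded. Let $j$ have its final value. Suppose there were $s$ positive answers and $f\in\{0,1\}$ negative answers, and note that $s\le t-j$. The queries cost at most $2\rho(s+f)b$. The final trip costs at most $\rho(\Delta+2y_j)$ if $s=0$, and at most $\rho(\Delta+2b+2y_j)$ if $s\ge1$. In the second case $s+1\le2(t-j)$. So in both cases the total length is at most $\rho(\Delta+2H)$, where
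\[
H=\big(2(t-j)+f\big)b+y_j .
\]
We claim that
\begin{equation}
\label{eq:H}
H\le\sigma(2t+\kappa+\beta)\Delta=\sigma(k-1+\beta)\Delta .
\end{equation}
If $f=0$, the loop ended with $y_j\le\sigma(\kappa+2j+\beta)b$, and~\eqref{eq:H} follows from $b\le\Delta$.

Suppose $f=1$, so that $j\geq1$. The last query was to the widest gap below $j$. By Lemma~\ref{lem:no}, \emph{every} $i<j$ therefore satisfies $y_{i+1}\le\rho\tau_i\le\rho(y_i+b+\Delta)$. Starting from $y_0\le\kappa\rho b$, we obtain
\begin{equation}
\label{eq:y}
y_j\le\sigma\big(\kappa b+j(b+\Delta)\big).
\end{equation}
The query was made only because $y_j>\sigma(\kappa+2j+\beta)b$. Comparing this with~\eqref{eq:y} gives $(j+\beta)b<j\Delta$. Since $j\le k/2$ and $\beta>1/4$, we also have $(j+\beta)^2-j(j+1)=\beta^2-j/(8k)>0$. Hence
\[
(j+1)b\le\frac{j(j+1)}{j+\beta}\,\Delta\le(j+\beta)\Delta .
\]
Together with~\eqref{eq:y}, this gives
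\[
H\le\sigma\Big(\big(2(t-j)+\kappa\big)b+(j+1)b+j\Delta\Big)\le\sigma(2t+\kappa+\beta)\Delta,
\]
which proves~\eqref{eq:H}. Finally, $t+2\le k$, so the stretch is at most
\[
\rho\sigma(2k-1+2\beta)\le\Big(1+\frac1{16k^3}\Big)^{k}\cdot2k\Big(1-\frac1{16k^2}\Big)\le2k. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:itin}}
\label{sec:itin}
\subsubsection{Step 1: The Trees}
We use the cluster trees of~\cite{TZoracle}. Apply Lemma~\ref{lem:thin} with $s=m$ to obtain $V=Z_0\supseteq\dots\supseteq Z_{k-1}\neq\emptyset$ with $|Z_i|\le m^{k-i}$, and put $Z_k=\emptyset$. A vertex $a\in Z_i\setminus Z_{i+1}$ has \emph{rank} $i$, and its cluster is
\[
C(a)=\{x:\ d(x,a)<D_x(Z_{i+1})\}.
\]
Each vertex lies in $O(km\log n)$ clusters. If $x\in C(a)$ and $z$ is on a shortest path from $x$ to $a$, then $d(z,a)<D_x(Z_{i+1})-d(x,z)\le D_z(Z_{i+1})$, so $z\in C(a)$. Thus $C(a)$ is spanned by a shortest path tree rooted at $a$. These trees form our family.

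For all $x,y\in V$ and $0\le i<k$, we claim that
\begin{equation}
\label{eq:leg}
\text{some leg from $x$ to $y$ has length at most } d(x,y)+2D_y(Z_i),\quad\text{or}\quad D_x(Z_{i+1})\le d(x,y)+D_y(Z_i).
\end{equation}
Among the members of $Z_i$ nearest to $y$, choose $a$ of largest rank $i'\ge i$. Then $y\in C(a)$. If also $x\in C(a)$, the tree path has length at most $d(x,a)+d(a,y)$, which gives the first alternative. Otherwise $D_x(Z_{i+1})\le D_x(Z_{i'+1})\le d(x,a)$, which gives the second.

\subsubsection{Step 2: Joining Legs}
Fix $R>0$ and let $R_i=R\lambda^{i-k+1}$. We show by induction on $0\le i<k$ that whenever $d(x,y)\le R_i$, one of the following holds:
\begin{itemize}
\item[(a)] some itinerary from $x$ to $y$ has at most $(3\lambda)^i$ legs and length at most $d(x,y)+6iR_i/\lambda$;
\item[(b)] $D_x(Z_{i+1})\le2R_i$.
\end{itemize}
For $i=0$ this follows from~\eqref{eq:leg}, since $D_y(Z_0)=0$.

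Let $i\ge1$. Traverse a shortest path from $x$ to $y$, alternately taking a maximal subpath of length at most $R_{i-1}$ (possibly a single vertex) and one edge. Each subpath together with the next edge is longer than $R_{i-1}$, so there are at most $\lambda$ subpaths. If all of them satisfy (a) for $i-1$, concatenate their itineraries and the connecting edges. This uses at most $\lambda(3\lambda)^{i-1}+\lambda$ legs, and the length exceeds $d(x,y)$ by at most $6(i-1)R_{i-1}$. So (a) holds.

Otherwise, let $y'$ be the end of the last subpath that violates (a). That subpath satisfies (b), so $D_{y'}(Z_i)\le3R_{i-1}$. Apply~\eqref{eq:leg} to $x$ and $y'$. In the second alternative, $D_x(Z_{i+1})\le R_i+3R_{i-1}\le2R_i$, so (b) holds. In the first, a single leg reaches $y'$ with excess at most $6R_{i-1}$, and we continue from $y'$ by concatenation as before. The total excess is at most $6iR_{i-1}=6iR_i/\lambda$, and the number of legs is at most $\lambda(3\lambda)^{i-1}+\lambda+1\le(3\lambda)^i$. So (a) holds.

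Now take $x\neq y$, $R=d(x,y)$, and $i=k-1$. Alternative (b) is impossible because $Z_k=\emptyset$, and (a) gives length at most $(1+6k/\lambda)d(x,y)\le\rho\cdot d(x,y)$. This proves Lemma~\ref{lem:itin}. \qed

\section{Exact Proportionality and Stretch $2k-1$}
\label{sec:small}
The extra unit of stretch in Theorem~\ref{thm:main} pays for one query that may be wasted. For small $k$ we can avoid this loss by applying proportionality and an analogous rule: a large group of vertices is entitled to a landmark, and a landmark that serves a large group is entitled to a table entry.

\begin{theorem}
\label{thm:small}
For $k\in\{3,4\}$, stretch $2k-1$ is achievable with the size bounds of Theorem~\ref{thm:main}.
\end{theorem}

We use Theorem 1 of~\cite{JMW}: for $n$ voters with monotone preferences over sets of candidates and any budget $K$, there is a set of at most $K$ candidates to which each nonempty set $Y$ is strictly preferred by fewer than $32|Y|n/K$ voters. Let vertex $v$ prefer sets $Y$ with smaller $D_v(Y)$, and take $K=m^2$. We obtain a set $X$ with $|X|\le m^2$ that is $1$-proportional with quota $32m^{k-2}$. In this section, write
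\[
S(w)=\{v:\ d(v,w)<D_v(X)\},\qquad\text{so that }|S(w)|<32m^{k-2}.
\]

\subsection{Exact Detours}
Break ties in distance by vertex name. Let $c(v)$ be the member of $X$ nearest to $v$, and let $K(u)$ be the $\ell=\lceil5m\ln n\rceil$ vertices nearest to $u$. As before, fix a coloring $\chi$ such that each $K(u)$ has a member $w_a(u)$ of every color $a\in\{1,\dots,m\}$.

Suppose $x$ lies on a shortest path from $u$ to $w$. Then any vertex that precedes $w$ in order of distance from $x$ also precedes it in order of distance from $u$. Hence each set $\{u:w\in K(u)\}$ is spanned by a shortest path tree rooted at $w$, and each set $\{v:c(v)=c\}$ by one rooted at $c$. Every vertex lies in $\ell+1$ of these trees. Add them to the family of Lemma~\ref{lem:itin} for $\rho=3$, and let $h$ be the bound on the number of legs in that lemma.

In this section, each stored itinerary is a shortest one among those with at most $h+4$ legs. All of them have stretch at most $3$. Those between $u$ and a member of $K(u)$, or between $v$ and $c(v)$, are shortest paths.

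\begin{lemma}
\label{lem:detour}
Let $v\notin K(u)$, $w\in K(u)$, $\Delta=d(u,v)$, and $c=c(v)$. The route $u\to w\to v$ has length at most $3\Delta$. The routes $u\to w\to c\to v$ and $u\to w\to u\to c\to v$ have length at most $3\Delta+2D_v(X)$.
\end{lemma}
\begin{proof}
Let $b$ be the radius of $K(u)$, and let $z$ be the first vertex outside $K(u)$ on a shortest path from $u$ to $v$. Then $d(u,z)\ge b$. One tree leg and one edge lead from $u$ to $z$ with length $d(u,z)$. So some itinerary from $u$ to $v$ has at most $h+2$ legs and length at most $d(u,z)+3d(z,v)\le3\Delta-2b$. We may prefix a leg from $w$ to $u$ of length at most $b$, and append a leg from $v$ to $c$ of length $D_v(X)$. Thus the itineraries $w\to v$, $w\to c$, and $u\to c$ have lengths at most $3\Delta-b$, $3\Delta-b+D_v(X)$, and $3\Delta-2b+D_v(X)$ respectively. Adding the remaining parts of each route proves the lemma.
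\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
Choose independent uniformly random maps $g:X\to\{1,\dots,m\}$ and $g':V\to\{1,\dots,m\}$. The label of $v$ contains its name, $c(v)$, $g(c(v))$, $g'(v)$, and the itinerary from $c(v)$ to $v$. Each vertex $u$ stores the colors of the members of $K(u)$ and itineraries to and from them. It also stores an itinerary to each $c\in X$ with $g(c)=\chi(u)$, of which there are $O(m\log n)$ with high probability. Targets in $K(u)$ are reached directly, so let $v\notin K(u)$, $\Delta=d(u,v)$, and $c=c(v)$.

\textbf{The case $k=3$.} Let $u$ also store itineraries to $S(u)$. If $v\in S(u)$, it is reached directly. Otherwise $D_v(X)\le\Delta$, and the route $u\to w_{g(c)}(u)\to c\to v$ has length at most $5\Delta$ by Lemma~\ref{lem:detour}.

\textbf{The case $k=4$.} Call $x\in X$ \emph{heavy at $w$} if more than $m$ vertices $z\in S(w)$ have $c(z)=x$, and \emph{light at $w$} otherwise. Fewer than $32m$ centers are heavy at any one vertex. Each vertex $w$ stores three more lists, with an itinerary to every entry:
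\begin{enumerate}
\item the vertices $z\in S(w)$ with $g'(z)=\chi(w)$;
\item the vertices $z\in S(w)$ such that $c(z)$ is light at $w$ and $g(c(z))=\chi(w)$;
\item the centers $x\in X$ that are heavy at $w_{g(x)}(w)$.
\end{enumerate}
Each list has expected size at most $32m$. For the third, this is because the expectation is the average, over the colors $a$, of the number of centers heavy at $w_a(w)$. Each size is a sum of independent variables in $[0,m]$, with one variable per vertex for the first list and one per center for the others. By a Chernoff bound, we can fix $g$ and $g'$ so that all lists have size $O(m\log n)$.

The source $u$ learns from its third list whether $c$ is heavy at $w_{g(c)}(u)$. If $c$ is light there, the message goes to $w=w_{g(c)}(u)$. If $v\in S(w)$, it is delivered using the second list of $w$, and otherwise it continues $w\to c\to v$.

If $c$ is heavy there, then $u$ has its own itinerary to $c$, and the message goes instead to $w=w_{g'(v)}(u)$. If $v\in S(w)$, it is delivered using the first list of $w$, and otherwise it continues $w\to u\to c\to v$.

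In both cases, the route through $c$ is taken only if $v\notin S(w)$, and then $D_v(X)\le d(v,w)\le2\Delta$. By Lemma~\ref{lem:detour}, the stretch is at most $7$. \qed

\section{Conclusion and Open Directions}
We have shown that tables of size $\tilde O(n^{1/k})$ suffice for stretch $2k$ without a handshake, and for stretch $2k-1$ when $k$ is $3$ or $4$. The gain comes from building neighborhoods as Greedy Capture does, out of the points that the landmarks have not yet captured.

Whether stretch $2k-1$ is possible for all $k$ remains open. Our scheme loses the last unit because a source cannot tell in advance whether its first query will succeed, and it would be interesting to know whether this loss is inherent. A second question concerns the factor $k^{O(k)}$ in our size bounds, which comes from Lemma~\ref{lem:itin}. Can it be made polynomial in $k$? Finally, our messages rewrite their headers and may return to their source. Is stretch $2k+O(1)$ achievable when they may do neither?

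\end{document}
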